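# On the second conjugate of the supremum of a sequence of convex functions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the Attouch–Brezis condition, the biconjugate on the bidual of the maximum of two proper lower semicontinuous convex functions on a Banach space is the maximum of their biconjugates. For the supremum of a sequence this formula may fail. When the supremum is finite everywhere, we show that the supremum of the error on an open ball of the bidual equals the essential supremum, modulo Haar null sets, of a first-order defect computed in the initial space. This gives a necessary and sufficient condition for the formula, which holds in particular when the supremum is attained outside a Haar null set. With a relative notion of null set, the sufficiency extends to suprema having no point of continuity, provided that finite subfamilies satisfy an Attouch–Brezis condition and one of them determines the domain. We also obtain the formula for two functions with nested domains, assuming subdifferentiability almost everywhere instead of interiority.

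**Keywords** Attouch–Brezis condition · Biconjugate · Convex function · Haar null set · James boundary · Supremum of convex functions

**Mathematics Subject Classification (2020)** 46N10 · 49N15 · 46B10 · 28C20

## 1 Introduction

Let $X$ be a real Banach space, and regard the biconjugate of a function on $X$ as a function on $X^{**}$. Fitzpatrick and Simons [7] proved that $(f\vee g)^{**}=f^{**}\vee g^{**}$ for proper lower semicontinuous convex functions satisfying the Attouch–Brezis condition. Other proofs were given by Boţ and Wanka [3] and by Zălinescu [17, Prop. 7], who treated several further operations. The corresponding formula for an infinite family,
$$\Big(\sup_{t\in T}f_t\Big)^{**}=\sup_{t\in T}f_t^{**},\tag{1}$$
fails already for the coordinate functionals on $c_0$: at $(-1,-1,\dots)$ the two sides are $0$ and $-1$. A sufficient regularity condition for (1) is given by Boţ and Grad [2]. Recently Correa, Hantoute and López [5, Th. 9] showed that, for a sequence whose supremum $f$ is finite and continuous at some point,
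$$f^{**}=\Big[\sup_n f_n^{**}\vee\big(\limsup_n f_n\big)^{**}\Big]+\iota_{\overline{\operatorname{dom}f}^{w^*}}.\tag{2}$$
This does not decide when (1) holds. For an increasing sequence, for instance, the additional biconjugate in (2) is $f^{**}$ itself.

The purpose of this note is to determine the error in (1) for countable families. The main result is Proposition 2. Under two conditions on the domains, which hold when $f$ is finite everywhere and also in the Fitzpatrick–Simons theorem, it estimates the error by a first-order defect at the points of $X$. The defect has to be known only almost everywhere, and the estimate is an equality when $f$ is subdifferentiable almost everywhere.

Under the same two conditions we deduce (1) whenever the supremum is attained almost everywhere (Proposition 3). This extends [7, Th. 6] and [17, Prop. 7 (b)] from two functions to a sequence. When $f$ has a point of continuity the two conditions are not needed, and we find exactly when the upper limit can be deleted from (2) (Proposition 4). In separable spaces not containing $\ell^1$ that criterion holds for families of any cardinality. The last section gives a consequence for two functions with nested domains.

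## 2 Notation and preliminary results

Throughout, $X$ is a real Banach space, identified with a subspace of $X^{**}$. The closed unit balls of $X,X^*,X^{**}$ are $B,B^*,B^{**}$. We write $\Gamma(X)$ for the class of proper lower semicontinuous (lsc) convex functions on $X$, and $\iota_A$ for the indicator function of $A$. For a convex set $A$, the relation $0\in{}^{ic}A$ means that $\bigcup_{\lambda>0}\lambda A$ is a closed linear subspace. We set $\inf\emptyset:=\infty$.

A continuous affine function on $X$ is identified with its $w^*$-continuous extension to $X^{**}$. For $h\in\Gamma(X)$, the biconjugate $h^{**}$ is then the supremum of the continuous affine minorants of $h$, and $h^{**}|_X=h$. Recall also that $h$ is continuous and subdifferentiable on $\operatorname{int}\operatorname{dom}h$. We use the following facts from [17, Props. 3, 6, 7 and (7)].

**Proposition 1** *Let $g,h\in\Gamma(X)$.*

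(i) *For every $x^{**}\in X^{**}$ there is a net $(x_i)\subset X$ with $x_i\to^{w^*}x^{**}$, $\|x_i\|\to\|x^{**}\|$ and $h(x_i)\to h^{**}(x^{**})$.*

(ii) *If $Y$ is a Banach space, $A:Y\to X$ is linear and continuous, and $0\in{}^{ic}(\operatorname{dom}h-\operatorname{Im}A)$, then $(h\circ A)^{**}=h^{**}\circ A^{**}$.*

(iii) *If $g$ is continuous at a point of $\operatorname{dom}g\cap\operatorname{dom}h$, then $(g+h)^{**}=g^{**}+h^{**}$ and $(g\vee h)^{**}=g^{**}\vee h^{**}$.*

(iv) *If $C\subset X$ is nonempty and convex, then $\iota_C^{**}=\iota_{\overline C^{w^*}}$.*

Consider a nonempty family $(f_t)_{t\in T}\subset\Gamma(X)$, and let $\mathcal F$ be the class of nonempty finite subsets of $T$. We set
$$f:=\sup_{t\in T}f_t,\qquad D:=\operatorname{dom}f,\qquad f_S:=\max_{t\in S}f_t\quad(S\in\mathcal F),\qquad \varphi:=\sup_{S\in\mathcal F}f_S^{**}.$$
We always assume that $D\ne\emptyset$. Clearly $\sup_tf_t^{**}\le\varphi\le f^{**}$. Let
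$$T_0:=\{t\in T\mid D\cap\operatorname{int}\operatorname{dom}f_t=\emptyset\},$$
and let $\Delta_S$ be the diagonal of $X^S$. The two conditions mentioned in the introduction are the following.

**(AB)** $0\in{}^{ic}\big(\prod_{t\in S}\operatorname{dom}f_t-\Delta_S\big)$ for every nonempty finite $S\subset T_0$.

**(FD)** There are $S_0\in\mathcal F$ and $x_0\in D$ such that $(1-\theta)y+\theta x_0\in D$ for all $y\in\operatorname{dom}f_{S_0}$ and $\theta\in(0,1)$.

Condition (AB) is automatic when $T_0$ has at most one element. For $S=\{1,2\}$ its requirement is equivalent to the Attouch–Brezis condition $0\in{}^{ic}(\operatorname{dom}f_1-\operatorname{dom}f_2)$. Condition (FD) holds when $D$ is the intersection of finitely many of the domains, and so whenever $T$ is finite or $D=X$.

**Lemma 1** *If* (AB) *holds then $\varphi=\sup_tf_t^{**}$.*

*Proof* We show that $f_S^{**}=\max_{t\in S}f_t^{**}$ for $S\in\mathcal F$. Let first $S\subset T_0$, and define $h((x_t)_{t\in S}):=\max_{t\in S}f_t(x_t)$ on $X^S$. Then
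$$h^{**}((x_t^{**})_{t\in S})=\max_{t\in S}f_t^{**}(x_t^{**}).$$
Indeed, "$\ge$" is obtained from the affine minorants of the $f_t$, and "$\le$" by applying Proposition 1 (i) in each coordinate. Now use Proposition 1 (ii) for the diagonal embedding of $X$ in $X^S$. For a general $S$, add the indices outside $T_0$ one at a time, using Proposition 1 (iii). □

We next define the defect. For $z\in D$ let $f'(z;v):=\inf_{s>0}s^{-1}[f(z+sv)-f(z)]$ be the directional derivative, and set
$$\ell_z(y):=f(z)-f'(z;z-y)\qquad(y\in D).$$
If $f$ is Gâteaux differentiable at $z$, then $\ell_z$ is its tangent at $z$.

**Lemma 2** *Let $z\in D$. If $h\in\Gamma(X)$, $h\le f$ and $h(z)=f(z)$, then $\ell_z\le h$ on $D$. The function $\ell_z:D\to[-\infty,\infty)$ is concave.*

*Proof* For $y\in D$ and $s>0$, the convexity of $h$ gives
$$(1+s)f(z)\le h(z+s(z-y))+sh(y)\le f(z+s(z-y))+sh(y).$$
Hence $\ell_z(y)\le h(y)$. Taking $h=f$ we get $\ell_z<\infty$ on $D$. Concavity follows from the convexity of $f'(z;\cdot)$. □

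For $R\in(0,\infty]$ and $z\in D$, the *defect* of the family at $z$ is
$$\delta_R(z):=\inf\{\gamma\ge0\mid \forall r\in(0,R)\ \exists S\in\mathcal F:\ \ell_z\le f_S+\gamma\ \text{ on }D\cap rB\}.$$
We call the family *tight at $z$* if $\delta_\infty(z)=0$. By Lemma 2,
$$f_t(z)=f(z)\text{ for some }t\in T\quad\Longrightarrow\quad\text{the family is tight at }z.\tag{3}$$
The quantity to be computed is the *gap*
$$G_R:=\inf\{\gamma\ge0\mid f^{**}(x^{**})\le\varphi(x^{**})+\gamma\ \text{ whenever }\|x^{**}\|<R\}.$$
Under (AB), formula (1) is equivalent to $G_\infty=0$.

Finally, a set $N\subset X$ is *Haar null* if there are a Borel set $N'\supset N$ and a Radon probability $\nu$ on $X$ with $\nu(x+N')=0$ for all $x\in X$. Such sets have empty interior and are stable under dilations and countable unions; see [4], and [10] for nonseparable spaces.

Since $D$ itself may be Haar null, we need a relative notion, in the spirit of [1]. We call $N$ *$D$-null* if there are a Borel set $N'\supset N$ and a Radon probability $\nu$ such that
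$$\nu(D)=1,\qquad \nu(x+kN')=0\quad\forall x\in X,\ \forall k\in\mathbb N:=\{1,2,\dots\}.\tag{4}$$
If $\operatorname{int}D\neq\emptyset$, the $D$-null sets are exactly the Haar null sets. Indeed, a measure witnessing that $\bigcup_kkN'$ is Haar null can be restricted to a small ball, normalized and translated into $D$.

Set $D^\circ:=\operatorname{int}D$ if this set is nonempty, and $D^\circ:=D$ otherwise. A property holds *almost everywhere* (a.e.) if it holds on $D^\circ$ outside a $D$-null set. Accordingly,
$$\operatorname{ess\,sup}\delta_R:=\inf\{\gamma\ge0\mid\delta_R\le\gamma\ \text{a.e.}\}.$$

## 3 An averaging lemma

The next lemma concerns only the function $f$. Averaging against a measure in order to avoid a Haar null set is a classical device in differentiability theory (see [4]). We combine it with Ekeland's variational principle [6].

**Lemma 3** *Let $f\in\Gamma(X)$ be nonnegative and $D:=\operatorname{dom}f$. Let $C\subset D$ be bounded, closed and convex, let $(q_n)_{n\ge1}\subset C$, let $N$ be $D$-null, and let $\eta>0$. Then there exist, on some probability space, random vectors $Z,V$ with values in $D$, a random number $\rho\in(0,1)$ and integrable random variables $d_n$ such that, with $Y_n:=\rho q_n+(1-\rho)V$:*

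(i) *$1-\rho\le\eta$, $(1-\rho)f(V)\le\eta$, and $\|Y_n-q_n\|\le\eta$ for all $n$;*

(ii) *$Z\in D^\circ\setminus N$ almost surely;*

(iii) *$\mathbb E\,d_n\ge-\eta$ and $d_n\le M$ for all $n$, where $M$ is a constant;*

(iv) *almost surely, $d_n\le\ell_Z(Y_n)$ for all $n$.*

*Proof* The statement is invariant under translations, so we assume that $0\in D^\circ$. Take $N'$ and $\nu$ as in (4). The set $D$ is a countable union of closed sublevel sets of $f$. After restricting and normalizing $\nu$, we may therefore assume that it is carried by a compact set $K$ on which $f$ is bounded.

By Baire's theorem, $f$ is bounded on a nonempty relatively open subset of $C$. As $C$ is bounded, there are $p\in C$ and $\tau\in(0,1)$ such that $f$ is bounded on $C':=p+\tau(C-p)$. Choose $m\ge1$ such that
$$f\le m\ \text{ on }K\cup C'\cup\{0\},\qquad K\cup C\subset mB.$$
Set $c_n:=2^{-n}/(1+f(q_n))$. Fix an integer $k\ge\max\{10,10m/\eta\}$ and put $\varepsilon:=1/k$.

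Our probability space is the compact metrizable space
$$\Omega:=[1-5\varepsilon,1-4\varepsilon]\times\prod_{n\ge1}[0,c_n]\times K,$$
with the product of the normalized Lebesgue measures and $\nu$. Denote the coordinates by $\rho$, $(\xi_n)$ and $W$. The vector $\Xi:=\sum_n\xi_nq_n$ is a continuous function on $\Omega$, and $\|\Xi\|\le m$. By convexity and lower semicontinuity,
$$f(\Xi)\le\sum_nc_nf(q_n)+f(0)\le2m.$$
Define
$$V:=\frac{\varepsilon}{1-\rho}(p+\Xi+W),\qquad Z_x:=\rho x+(1-\rho)V=\rho x+\varepsilon(p+\Xi+W)\quad(x\in C).$$
The vector $V$ is a convex combination of $p,\Xi,W,0$ in which $0$ has weight at least $1/4$. Hence $V\in D^\circ$, $\|V\|\le m$ and $f(V)\le2m$. Since $1-\rho\le5\varepsilon$ and $10m\varepsilon\le\eta$, we obtain (i).

Let $x\in C$. Then $Z_x\in D^\circ$, and $Z_x\in N'$ if and only if $W\in kN'-k\rho x-p-\Xi$. By (4) and Fubini's theorem this event has probability zero. Thus (ii) holds for every $Z_x$.

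The function $F(x):=\mathbb Ef(Z_x)$ satisfies $0\le F(x)\le f(x)+2m$ on $C$, and it is lsc by Fatou's lemma. Ekeland's principle provides $x\in C$ such that
$$F(y)\ge F(x)-\frac{\eta}{2m}\|y-x\|\qquad\forall y\in C.\tag{5}$$
Fix this $x$ and set $Z:=Z_x$. Observe that $Y_n=Z_{q_n}$ and $Y_n-Z=\rho(q_n-x)$. For $s\in(0,1]$ let
$$d_n(s):=s^{-1}\big[f(Z+s(Y_n-Z))-f(Z)\big].$$
Taking $y=x+s(q_n-x)$ in (5) we get $\mathbb E\,d_n(s)\ge-\eta$. As $s\downarrow0$, the quotient $d_n(s)$ decreases to
$$d_n:=f'(Z;Y_n-Z).$$

To bound $d_n$ independently of $n$, take $s_0:=\varepsilon\tau$ and write
$$Z+s_0(Y_n-Z)=(1-s_0)\rho x+(s_0\rho+\varepsilon)b+\varepsilon\Xi+\varepsilon W,\qquad b:=\frac{s_0\rho q_n+\varepsilon p}{s_0\rho+\varepsilon}.$$
Here $b\in C'$, because $s_0\rho/(s_0\rho+\varepsilon)\le\tau$. The four coefficients add up to $\rho+3\varepsilon\le1$, and we place the remaining weight at $0$. Thus the value of $f$ at this point is at most $f(x)+2m$. Since $f(Z)\ge0$,
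$$d_n\le d_n(s_0)\le M:=(f(x)+2m)/s_0.$$
By monotone convergence, $d_n$ is integrable and $\mathbb E\,d_n\ge-\eta$. This proves (iii).

For (iv), fix $n$ and all the coordinates except $\rho$ and $\xi_n$. Then $(\rho,\xi_n)\mapsto f(Z)$ is a finite convex function on a rectangle, and so it is differentiable at Lebesgue almost every interior point. The linear part of $(\rho,\xi_n)\mapsto Z$ sends the direction $(-\rho,\rho/\varepsilon)$ to $Y_n-Z$. At a point of differentiability we therefore have
$$f'(Z;Z-Y_n)=-f'(Z;Y_n-Z).$$
Both sides are Borel functions on $\Omega$, so by Fubini's theorem they agree almost surely. Consequently $\ell_Z(Y_n)=f(Z)+d_n\ge d_n$ almost surely. □

## 4 The biconjugate of $\sup_tf_t$

We can now prove the main result.

**Proposition 2** *Assume that* (FD) *holds and that either*

(a) *$T$ is countable, or*

(b) *$X$ is separable and contains no isomorphic copy of $\ell^1$, and $T_0$ is countable.*

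*Then for every $R\in(0,\infty]$,*
$$\sup_{z\in\operatorname{dom}\partial f}\delta_R(z)\ \le\ G_R\ \le\ \operatorname{ess\,sup}\delta_R.\tag{6}$$
*If, moreover, $f$ is subdifferentiable a.e., then the three quantities are equal.*

*Proof* The last assertion is immediate from (6).

For the first inequality take $z\in D$, $z^*\in\partial f(z)$, $\gamma>G_R$ and $r\in(0,R)$. Let $a:=f(z)+\langle\cdot-z,z^*\rangle$. Since $a\le f^{**}$, we have $a<\varphi+\gamma$ on $rB^{**}$. So the $w^*$-open sets $\{a<f_S^{**}+\gamma\}$, which increase with $S$, cover the $w^*$-compact set $rB^{**}$. Hence one of them contains it. By Lemma 2, for the corresponding $S$ we have $\ell_z\le a\le f_S+\gamma$ on $D\cap rB$. Thus $\delta_R(z)\le\gamma$.

For the second inequality take a real number $\gamma>\operatorname{ess\,sup}\delta_R$, and a $D$-null set $N$ such that $\delta_R<\gamma$ on $D^\circ\setminus N$. Let $\|x^{**}\|<R$. We have to show that $a(x^{**})\le\varphi(x^{**})+\gamma$ for every continuous affine function $a\le f$. Subtracting $a$ from all the $f_t$ changes neither the domains nor the defects. So we may assume that $f\ge0$, and it suffices to prove that
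$$c+\gamma\ge0\quad\text{for every real }c>\varphi(x^{**}).\tag{7}$$
Fix such a $c$, a number $r$ with $\|x^{**}\|<r<R$, and $\eta>0$ with $r+2\eta<R$.

*Step 1.* In case (b) we may assume that the point $x_0$ in (FD) belongs to $\operatorname{int}\operatorname{dom}f_t$ for every $t\notin T_0$.

To see this, let $(u_j)_{j\ge1}$ be dense in the bounded closed convex set
$$L:=\{x\in x_0+B\mid f(x)\le f(x_0)+1\},$$
and set $u:=\sum_j2^{-j}u_j\in L$. Let $t\notin T_0$ and $v\in D\cap\operatorname{int}\operatorname{dom}f_t$. For small $s>0$ the point $x_0+s(v-x_0)$ lies in $L\cap\operatorname{int}\operatorname{dom}f_t$. Hence some $u_j$ lies in $\operatorname{int}\operatorname{dom}f_t$. So does $u$, because $u\in2^{-j}u_j+(1-2^{-j})L$, and so does $x_1:=(x_0+u)/2$. Moreover, (FD) holds with $x_1$ in place of $x_0$, since for $y\in\operatorname{dom}f_{S_0}$ and $\theta\in(0,1)$,
$$(1-\theta)y+\theta x_1=\Big(1-\frac\theta2\Big)\frac{(1-\theta)y+(\theta/2)x_0}{1-\theta/2}+\frac\theta2u\in D.$$

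*Step 2.* For $S\in\mathcal F$ let $C_S:=\{y\in rB\mid f_S(y)\le c\}$. By Proposition 1 (i), $x^{**}\in\overline{C_S}^{w^*}$; in particular $C_S\ne\emptyset$. Choose $\theta\in(0,1)$ such that
$$\theta\|x_0\|\le\eta,\qquad(1-\theta)c+\theta(f(x_0)+1)\le c+\eta,\tag{8}$$
and put $H(y):=(1-\theta)y+\theta x_0$. By (FD), the closed convex set $C:=H(C_{S_0})$ is contained in $D\cap(r+\eta)B$. By (8), $f_S\le c+\eta$ on $H(C_S)$.

We claim that there is a sequence $(q_n)\subset C$ with the following property:
$$\forall S\in\mathcal F,\ \forall I\subset\mathbb N\text{ infinite},\ \exists q\in\operatorname{conv}\{q_n\mid n\in I\}:\quad f_S(q)\le c+\eta.\tag{9}$$

In case (a), take finite sets $S_0\subset S_1\subset\cdots$ with union $T$, choose $y_n\in C_{S_n}$, and set $q_n:=H(y_n)$. Then (9) holds with $q=q_n$ for large $n\in I$.

In case (b), take finite sets $S_0\subset S_1\subset\cdots$ with union $S_0\cup T_0$. By the Odell–Rosenthal theorem [12], $x^{**}$ is the $w^*$-limit of a sequence $(v_j)\subset X$. The separation theorem shows that two convex subsets of $X$ whose $w^*$-closures meet are at distance zero. So there is $y_n\in C_{S_n}$ within $1/n$ of $\operatorname{conv}\{v_j\mid j\ge n\}$. Then $y_n\to^{w^*}x^{**}$, and we set $q_n:=H(y_n)$.

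Given $S$ and $I$, choose $n_0$ with $S\cap T_0\subset S_{n_0}$. By Step 1 there is $\beta>0$ such that $f_t\le f(x_0)+1$ on $x_0+\beta B$ for all $t\in S\setminus T_0$. The same separation argument gives
$$y'\in\operatorname{conv}\{y_n\mid n\in I,\ n\ge n_0\}\quad\text{and}\quad y\in C_S\quad\text{with}\quad\|y'-y\|\le\theta\beta.$$
Let $q:=H(y')$. For $t\in S\cap T_0$ we have $f_t(q)\le c+\eta$, because $y'\in C_{S_{n_0}}$. For $t\in S\setminus T_0$ the same inequality follows from (8) and
$$q=(1-\theta)y+\theta\Big(x_0+\frac{1-\theta}{\theta}(y'-y)\Big).$$
The claim is proved.

*Step 3.* Apply Lemma 3 to $f$, $C$, $(q_n)$, $N$ and $\eta$. Fix an outcome for which $Z\in D^\circ\setminus N$ and $-\infty<d_n\le\ell_Z(Y_n)$ for all $n$; almost every outcome has these properties. Since $\delta_R(Z)<\gamma$, there is $S\in\mathcal F$, depending on the outcome, such that
$$\ell_Z\le f_S+\gamma\quad\text{on }D\cap(r+2\eta)B.$$
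Let $I\subset\mathbb N$ be infinite, and let $q=\sum_{n\in I}\lambda_nq_n$ be a finite convex combination given by (9). Then
$$Y:=\sum_{n\in I}\lambda_nY_n=\rho q+(1-\rho)V\in D\cap(r+2\eta)B.$$
Using the concavity of $\ell_Z$ and Lemma 3 (i), we obtain
$$\begin{aligned}\inf_{n\in I}d_n&\le\sum_{n\in I}\lambda_nd_n\le\ell_Z(Y)\le f_S(Y)+\gamma\\&\le\rho(c+\eta)+(1-\rho)f(V)+\gamma\le c+\gamma+(|c|+2)\eta.\end{aligned}$$
As $I$ is arbitrary, $\limsup_nd_n\le c+\gamma+(|c|+2)\eta$ almost surely. Because $d_n\le M$, Fatou's lemma yields
$$-\eta\le\limsup_n\mathbb E\,d_n\le\mathbb E\limsup_nd_n\le c+\gamma+(|c|+2)\eta.$$
Letting $\eta\to0$ we get (7). □

The announced extension of the Fitzpatrick–Simons formula follows.

**Proposition 3** *Assume that* (AB) *and* (FD) *hold, together with* (a) *or* (b) *of Proposition 2.*

(i) *If the family is tight a.e., then* (1) *holds. In particular,* (1) *holds if $\sup_tf_t(z)$ is attained for almost every $z$.*

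(ii) *If* (1) *holds, then the family is tight at every point of $\operatorname{dom}\partial f$. Hence, when $f$ is subdifferentiable a.e.,* (1) *holds if and only if the family is tight a.e.*

(iii) *Let $T=\mathbb N$. If there is a sequence $0<\varepsilon_n\to0$ such that*
$$\liminf_{n\to\infty}\varepsilon_n^{-1}\Big[f(z)-\max_{k\le n}f_k(z)\Big]<\infty\quad\text{for almost every }z,$$
*then* (1) *holds.*

*Proof* Assertions (i) and (ii) follow from Proposition 2 with $R=\infty$, Lemma 1 and (3).

(iii) Fix $m\in\mathbb N$ and set
$$g_n:=\max_{k\le n}f_k+\sqrt{\varepsilon_n}\quad(n\ge m),\qquad g:=\sup_{n\ge m}g_n,\qquad\beta_m:=\sup_{n\ge m}\sqrt{\varepsilon_n}.$$
Then $f\le g\le f+\beta_m$. So $\operatorname{dom}g=D$, and $(g_n)_{n\ge m}$ satisfies (FD). For almost every $z$ the sequence $(g_n(z))$ converges to $f(z)$ and has a term which is at least $f(z)$. Its supremum is therefore attained. By Proposition 2 and (3),
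$$f^{**}\le g^{**}=\sup_Sg_S^{**}\le\varphi+\beta_m.$$
Let $m\to\infty$ and use Lemma 1. □

For $T=\{1,2\}$, condition (FD) and the attainment are automatic, so Proposition 3 (i) contains [7, Th. 6] and [17, Prop. 7 (b)]. The finite case enters the proof through Lemma 1; the new part is the passage to infinite families. Unlike (2), the result does not require $f$ to have a point of continuity.

Condition (FD) cannot be omitted. Take $X=c_0$ and, for $n\ge2$, let $f_n$ be the indicator function of $\{x\mid x_1+x_n\ge0\}$. The supremum is attained everywhere, and (AB) holds because $e_1\in\operatorname{int}D$. At $x^{**}=(-1,1,1,\dots)$ all the $f_n^{**}$ vanish. However, $f^{**}(x^{**})=\infty$, since $x_1\ge0$ on $D$.

For uncountable families, two standard examples from the theory of boundaries show that the assumptions on $X$ in (b) are needed. In both, the $f_t$ are continuous linear functionals whose supremum is finite and attained everywhere.

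First let $X$ be separable and contain $\ell^1$. By Pełczyński's theorem [13] there is a continuous linear surjection $A:X\to C[0,1]$. Set $f_t(x):=(Ax)(t)$ for $t\in[0,1]$. Since $A^{**}$ is onto, there is $x^{**}$ such that $A^{**}x^{**}$ assigns to each measure the total mass of its nonatomic part. Then $f_t^{**}(x^{**})=0$ for all $t$, while $f(x)\ge\int_0^1(Ax)(t)\,dt$ gives $f^{**}(x^{**})\ge1$.

Next let $X=C[0,\omega_1]$, which is nonseparable and does not contain $\ell^1$, and set $f_\alpha(x):=x(\alpha)$ for $\alpha<\omega_1$. Every $x\in X$ is eventually constant, so $f(x)\ge x(\omega_1)$. At the functional $\mu\mapsto\mu(\{\omega_1\})$, all the $f_\alpha^{**}$ vanish and $f^{**}\ge1$.

## 5 The biconjugate of a supremum with a point of continuity

When $\operatorname{int}D\ne\emptyset$, conditions (AB) and (FD) are unnecessary, provided that the indicator term of (2) is kept.

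**Proposition 4** *Assume that $\operatorname{int}D\ne\emptyset$, and that either $T$ is countable or $X$ is separable and contains no isomorphic copy of $\ell^1$. Set*
$$\psi:=\sup_{t\in T}f_t^{**}+\iota_{\overline D^{w^*}}.$$
*Then $\psi\le f^{**}$, and for $R\in(0,\infty]$ and $\gamma\in[0,\infty)$ the following assertions are equivalent:*

(i) *$f^{**}(x^{**})\le\psi(x^{**})+\gamma$ whenever $\|x^{**}\|<R$;*

(ii) *$\delta_R\le\gamma$ on $\operatorname{int}D$;*

(iii) *$\delta_R\le\gamma$ on $\operatorname{int}D$ outside a Haar null set.*

*In particular, $f^{**}=\psi$ if and only if the family is tight on $\operatorname{int}D$ outside a Haar null set.*

*Proof* Consider the functions $g_t:=f_t+\iota_{\overline D}\in\Gamma(X)$. Their supremum is $f$. They agree with the $f_t$ on $D$, so the two families have the same defects. Every $g_t$ is continuous on $\operatorname{int}D$. Hence the new family has $T_0=\emptyset$ and satisfies (AB). It satisfies (FD) with any $S_0$ and any $x_0\in\operatorname{int}D$.

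By Proposition 1 (iii) and (iv), $g_t^{**}=f_t^{**}+\iota_{\overline D^{w^*}}$. Lemma 1 then gives $\sup_Sg_S^{**}=\psi$. Since $\operatorname{int}D\subset\operatorname{dom}\partial f$, the first inequality in (6) shows that (i) implies (ii). The second shows that (iii) implies (i). Clearly (ii) implies (iii). □

Thus, under the assumptions of Proposition 4, the set of interior points at which the family is not tight is either empty or not Haar null.

Proposition 4 also describes all the possible correction terms in (2). Let $T=\mathbb N$, $\operatorname{int}D\ne\emptyset$, and $h\in\Gamma(X)$ with $h\le f$. Then
$$f^{**}=\Big[\sup_nf_n^{**}\vee h^{**}\Big]+\iota_{\overline D^{w^*}}$$
if and only if the family enlarged by $h$ is tight a.e. For this it is enough that $h(z)=f(z)$ for almost every $z$ at which $\sup_nf_n(z)$ is not attained.

Formula (2) is a particular case. If the supremum is attained throughout $\operatorname{int}D$, no correction is needed. Otherwise the convex function $\limsup_nf_n\le f$ is finite at some point of $\operatorname{int}D$, and so it is proper and continuous on $\operatorname{int}D$. It equals $f$ wherever the supremum is not attained, so its lsc hull can be taken as $h$.

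Another consequence concerns boundaries. Let $K\subset X^*$ and $K_n\subset K$ $(n\in\mathbb N)$ be nonempty, convex and $w^*$-compact. Assume that every $x\in X$ outside a Haar null set attains its maximum over $K$ at a point of $\bigcup_nK_n$. Then
$$K=\overline{\operatorname{conv}}^{\,\|\cdot\|}\bigcup_nK_n.\tag{10}$$
Indeed, the supremum of the support functions of the $K_n$ agrees with the support function of $K$ on a dense set, and so everywhere. By Proposition 4, every $x^{**}$ has the same supremum on $K$ as on $\bigcup_nK_n$, and (10) follows by separation.

With no exceptional set, (10) is the theorem of Fonf and Lindenstrauss [8], which is closely related to Simons' inequality [16] and to the results of Rodé [15] and Godefroy [9]. These are the nearest earlier results based on attainment. The use of the Odell–Rosenthal theorem in this context also comes from [9].

The next result shows that in separable spaces the class of exceptional sets cannot be enlarged by any closed convex nowhere dense set. We use a theorem of Ravasini [14]: a closed convex subset of a separable Banach space is Haar null if and only if its $w^*$-closure in the bidual has empty norm interior.

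**Proposition 5** *Let $X$ be separable and let $N\subset X$ be a nonempty closed convex set with empty interior. There is a countable family of $1$-Lipschitz convex functions whose supremum is $\operatorname{dist}(\cdot,N)$ and is attained at every point outside $N$, and for which* (1) *holds if and only if $N$ is Haar null.*

*Proof* Let $s_N:=\iota_N^*$, let $(u_n)$ be dense in the unit sphere of $X$, and set
$$K_n:=\{x^*\in B^*\mid\langle u_n,x^*\rangle\ge1/2\}.$$
For those $n$ with $K_n\cap\operatorname{dom}s_N\ne\emptyset$ define
$$f_n(x):=\sup\{\langle x,x^*\rangle-s_N(x^*)\mid x^*\in K_n\}.$$
We have $\operatorname{dist}(x,N)=\max\{\langle x,x^*\rangle-s_N(x^*)\mid x^*\in B^*\}$. For $x\notin N$ this maximum is attained at a functional of norm one, which belongs to some $K_n$. So the $f_n$ are finite, convex and $1$-Lipschitz, and $\max_nf_n=\operatorname{dist}(\cdot,N)$ on the dense set $X\setminus N$. By continuity, $f=\operatorname{dist}(\cdot,N)$ on $X$.

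If $N$ is Haar null, (1) follows from Proposition 3. If it is not, there are $x^{**}$ and $\beta>0$ with $x^{**}+\beta B^{**}\subset\overline N^{w^*}$. Then
$$s_N(x^*)\ge\langle x^*,x^{**}\rangle+\beta\|x^*\|\qquad\forall x^*\in X^*.$$
Since $s_N+\iota_{K_n}$ is proper, convex and $w^*$-lsc, it equals $f_n^*$. As $\|x^*\|\ge1/2$ on $K_n$, we get $f_n^{**}(x^{**})\le-\beta/2$ for every $n$. But $f^{**}\ge0$, so (1) fails. □

Every separable nonreflexive Banach space contains a closed convex set with empty interior which is not Haar null [11]. In none of these spaces, therefore, does attainment on a dense open set suffice for (1).

## 6 The biconjugates of $f_1\vee f_2$ and $f_1+f_2$ without interiority conditions

Condition (AB) can be replaced by subdifferentiability of the active functions. For $h\in\Gamma(X)$ and $k\in\mathbb N$ with $kB^*\cap\operatorname{dom}h^*\ne\emptyset$, consider the usual Lipschitz regularization
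$$h^{[k]}(x):=\sup\{\langle x,x^*\rangle-h^*(x^*)\mid x^*\in kB^*\}.$$
These functions are finite, convex and continuous, and they increase to $h$. Moreover, $h^{[k]}(z)=h(z)$ for large $k$ whenever $\partial h(z)\ne\emptyset$.

**Proposition 6** *Let $T$ be countable, and let $g\in\Gamma(X)$ satisfy $g\le f$ and $\operatorname{dom}g=D$. Assume that for almost every $z$ either $g(z)=f(z)$, or there is $t\in T$ with $f_t(z)=f(z)$ and $\partial f_t(z)\ne\emptyset$. Then*
$$f^{**}=g^{**}\vee\sup_{t\in T}f_t^{**}.$$
*In particular, if $D$ is closed and the second alternative holds a.e., then $f^{**}=\sup_tf_t^{**}+\iota_{\overline D^{w^*}}$.*

*Proof* The family formed by $g$ and all the $f_t^{[k]}$ is countable. Its supremum is $f$ and is attained a.e. It satisfies (FD) because $\operatorname{dom}g=D$, and (AB) because all its members except possibly $g$ are finite and continuous. By Proposition 3,
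$$f^{**}=g^{**}\vee\sup_{t,k}\big(f_t^{[k]}\big)^{**}\le g^{**}\vee\sup_tf_t^{**}\le f^{**}.$$
For the last assertion take $g:=a+\iota_D$, where $a$ is a continuous affine minorant of one of the $f_t$. □

For two functions this gives a criterion which, in contrast with [17, Props. 6 and 7], requires neither a point of continuity nor a closed affine hull.

**Proposition 7** *Let $f_1,f_2\in\Gamma(X)$ be such that $D:=\operatorname{dom}f_2\subset\operatorname{dom}f_1$. If $f_1$ is subdifferentiable on $D^\circ$ outside a $D$-null set, then*
$$(f_1\vee f_2)^{**}=f_1^{**}\vee f_2^{**},\qquad(f_1+f_2)^{**}=f_1^{**}+f_2^{**}.$$

*Proof* The first formula is Proposition 6 with $g=f_2$. For the second, the functions $f_1^{[k]}+f_2$ have domain $D$ and increase to $f_1+f_2$, and their supremum is attained a.e. By Proposition 2, (3) and Proposition 1 (iii),
$$(f_1+f_2)^{**}=\sup_k\big(f_1^{[k]}+f_2\big)^{**}=\sup_k\big(f_1^{[k]}\big)^{**}+f_2^{**}\le f_1^{**}+f_2^{**}.$$
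The reverse inequality follows by adding affine minorants. □

The subdifferentiability assumption cannot be omitted, even when the domains are equal and closed. Take $X=\ell^2\times\ell^1$, $D:=\{(u,v)\in X\mid\|u\|_1\le1\}$ and
$$f_\pm(u,v):=\|v\pm u\|_1+\iota_D(u,v).$$
Let $v^{**}$ be a $w^*$-cluster point of the unit vectors $e_n$ in $(\ell^1)^{**}$. Since $f_\pm(\mp e_n,e_n)=0$ and $e_n\to0$ weakly in $\ell^2$, we have $f_\pm^{**}(0,v^{**})=0$. On the other hand,
$$(f_+\vee f_-)(u,v)\ge\tfrac12(f_++f_-)(u,v)\ge\sum_nv_n.$$
Hence $(f_+\vee f_-)^{**}(0,v^{**})\ge1$ and $(f_++f_-)^{**}(0,v^{**})\ge2$.
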